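# Which trees can be Wasserstein singular vectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors (WSVs) are a metric on the samples and a metric on the features of a data matrix, each proportional to the optimal transport distance induced by the other. The Tree-WSV method seeks such a pair among tree metrics. We ask which trees can solve its equations exactly. Special matrices admit every tree. In contrast, we prove that for almost every positive matrix, of any size, the two trees have at most 22 leaves in total once zero-weight edges are contracted. With at least 56 samples and 56 features we obtain a sharp classification: each tree is a path through the data, except that the last two points at either end may form a fork. All nine pairs of these shapes occur on open sets of matrices. The classification gives a cubic-time test for the existence of an exact solution over all pairs of trees. When neither tree has a fork, the solution is the first axis of correspondence analysis.

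## 1 Introduction

In unsupervised ground metric learning, samples and features supply each other's geometry. Two cells are close if they express nearby genes, and two genes are close if nearby cells express them. Trees are an attractive model for both geometries, since transport on a tree has a closed form and many datasets are thought to be hierarchical. But can two hierarchies actually reproduce each other in this way?

Düsterwald et al. (2024) wrote down the equations that such a pair of trees must satisfy. There is one equation for each pair of samples and each pair of features, but only one unknown per edge. Their Tree-WSV algorithm fits the weights on a basis of these pairs. We study when all the equations hold, allowing the trees to depend on the data in any way.

Counting equations suggests that this almost never happens. That is false: if the samples and features are stochastically ordered, two paths solve the equations, and they keep doing so when the data are perturbed. We show that this is nearly the only mechanism that survives perturbation. In any substantially different solution, contributions from different edges must cancel exactly, and the edge weights have too little freedom to maintain the cancellation.

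### 1.1 Previous and related work

**Wasserstein singular vectors:** Let $X\in\mathbb R_{>0}^{n\times m}$, with $n,m\ge2$. Write $a_i$ for its rows and $b_k$ for its columns, each normalised to sum to 1. Huizing et al. (2022) seek metrics $d_A$ on $[n]$ and $d_B$ on $[m]$, and numbers $\lambda_A,\lambda_B>0$, such that

$$\lambda_Ad_A(i,j)=\mathcal W_{d_B}(a_i,a_j),\qquad \lambda_Bd_B(k,l)=\mathcal W_{d_A}(b_k,b_l)\tag{1}$$

for all pairs, where $\mathcal W_d$ is the 1-Wasserstein distance with ground metric $d$. They study existence and uniqueness, and Auffenberg et al. (2025) analyse related fixed point algorithms. Völlering (2017) treats the analogous problem for one Markov chain, with the line metric for simple random walk among his examples.

**Tree-Wasserstein distance:** A *split* is a partition into two non-empty sets, which we name by either side $S$. Put $\delta_S(k,l)=|1_S(k)-1_S(l)|$. A tree metric has the form $d=\sum_Sw_S\delta_S$, with one split for each edge. Its Wasserstein distance is (Evans and Matsen, 2012; Le et al., 2019)

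$$\mathcal W_d(\mu,\nu)=\sum_Sw_S\,|\mu(S)-\nu(S)|.\tag{2}$$

**Learning two trees:** Proposition 2.1 of Düsterwald et al. (2024) substitutes (2) into (1). Their existence arguments pass to a square subsystem, which is equivalent to the full system only when the latter is consistent. Lin et al. (2025) alternately compute regularised tree-Wasserstein distances and fit new trees to them, without requiring the fit to be exact. To our knowledge, the trees that solve (1) have not previously been classified.

**Ordered data:** Schriever (1983) showed that correspondence analysis recovers the row and column orders of a suitably monotone contingency table. The Perron–Frobenius mechanism in our path case is the one underlying his result.

**Tools:** Decomposing a line metric into threshold splits is standard (Deza and Laurent, 1997). The same thresholding drives the evolving set process of Morris and Peres (2005). Generic rank counts and point-by-point elimination come from rigidity theory (Asimow and Roth, 1978; see Kitson, 2015, for polyhedral norms). Here the two norms are themselves unknown, and both point configurations come from one matrix.

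### 1.2 Contributions

For almost every positive data matrix, we show that:

- The trees in an exact solution have a bounded number of branches, whatever the size of the data. For $n,m\ge56$ they are paths with at most one fork at each end (Theorem 2.5).
- For $n\ge m\ge56$, the existence of an exact solution can be decided in $\mathcal O(nm^2+nm\log n)$ operations. When one exists, Tree-WSV converges to an exact solution on the trees that the test returns (Theorem 2.6).
- Shallow trees admit no exact solution (Corollary 4.1).

The classification cannot be narrowed, since every pair of its shapes occurs on an open set (Proposition 3.1).

## 2 Exact tree-Wasserstein singular vectors

### 2.1 Branching forces discordant quartets

An *exact solution* is a pair of non-zero tree pseudo-metrics satisfying (1). We call $X$ *tie-free* if $a_i(S)\ne a_j(S)$ and $b_k(U)\ne b_l(U)$ for all $i\neq j$, $k\ne l$ and all splits $S,U$. By (2), an exact solution for tie-free data consists of true metrics.

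Let $\kappa=nm-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(X)$ count the independent algebraic relations among the entries of $X$. We call $X$ *generic* if $\kappa=0$. Generic matrices are tie-free, and Lebesgue-almost every matrix is generic.

We always use *reduced* trees. Their edge weights are positive, data points may sit at inner vertices, and unlabelled vertices have degree at least 3. A tree with the data at its leaves is put in this form by contracting zero-weight edges and suppressing unlabelled vertices of degree 2. We call the leaves of a reduced tree its *ends*. They are the data points that do not lie between two others.

We use the following standard facts (Buneman, 1971; Semple and Steel, 2003).

- A tree metric determines its reduced weighted tree, and the $\delta_S$ of its edges are linearly independent.
- Any four points can be named $i,j,i',j'$ so that $d(i,i')+d(j,j')=d(i,j')+d(j,i')$.
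- A reduced tree on $p\ge2$ points with $L$ ends has at most $L-2$ unlabelled vertices, hence at most $p+L-3$ edges.

For $n\ge4$, let $\mathcal F_n$ consist of the *prefix* splits $\{1,\dots,t\}$, $1\le t<n$, together with $\{2\}$ and $\{n-1\}$. A **forked path** is a tree whose splits, in some ordering of the points, include all prefixes and lie in $\mathcal F_n$.

```
1                                    n-1
 \                                  /
  o --- 3 --- 4 --- ... --- n-2 --- o
 /                                  \
2                                    n
```

*Figure 1: The tree with splits $\mathcal F_n$. Contracting the edge at 2 or at $n-1$ removes a fork. The three resulting shapes are the Dynkin diagrams of types $A$, $D$ and $\widetilde D$.*

Throughout Sections 2.1 and 2.2, fix a tie-free $X$ and an exact solution. Its trees $\mathcal T_A,\mathcal T_B$ have split sets $\mathcal E_A,\mathcal E_B$ and $L_A,L_B$ ends. By rescaling $d_A$, assume $\lambda_A=1$ and write $\lambda=\lambda_B$. Every statement has a symmetric version with rows and columns exchanged.

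A feature split $S$ gives each sample a *score* $g_S(i)=a_i(S)$. The *threshold splits* of $S$ are the splits $\{i:g_S(i)>t\}$. Let $G^A_{U,S}$ be the length of the set of $t$ that produce the split $U$. Then

$$|a_i(S)-a_j(S)|=\sum_UG^A_{U,S}\,\delta_U(i,j).\tag{3}$$

Define $G^B$ symmetrically.

A score divides any four samples into two pairs, the lower two and the upper two. We call the quartet *discordant* if this unordered pairing is not the same for all $S\in\mathcal E_B$. Discordance alone does not contradict being a tree metric. On four points, for example,

$$\delta_{\{1,2\}}+\delta_{\{1,3\}}+\delta_{\{1,4\}}=\delta_{\{1\}}+\delta_{\{2\}}+\delta_{\{3\}}+\delta_{\{4\}}.$$

Our task is to rule out such cancellations for weights that depend on the data.

To do so, we measure the effect of perturbing $X$. Define the potentials

$$\phi_{ij}=\sum_{S\in\mathcal E_B}w_S\operatorname{sgn}\big(a_i(S)-a_j(S)\big)1_S,\qquad \psi_{kl}=\sum_{U\in\mathcal E_A}w_U\operatorname{sgn}\big(b_k(U)-b_l(U)\big)1_U,$$

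so that $d_A(i,j)=\langle\phi_{ij},a_i-a_j\rangle$ and $\lambda d_B(k,l)=\langle\psi_{kl},b_k-b_l\rangle$. Let $r_i$ and $c_k$ be the row and column sums of $X$. A perturbation $\dot X$ changes the histograms at the rates

$$\dot a_i=\frac1{r_i}\sum_k\dot X_{ik}(e_k-a_i),\qquad \dot b_k=\frac1{c_k}\sum_i\dot X_{ik}(e_i-b_k).\tag{4}$$

With the weights held fixed, the Wasserstein distances change at the rates

$$F^A(\dot X)(i,j)=\langle\phi_{ij},\dot a_i-\dot a_j\rangle,\qquad F^B(\dot X)(k,l)=\langle\psi_{kl},\dot b_k-\dot b_l\rangle.$$

For each discordant quartet, fix a functional

$$\ell(F)=F(i,i')+F(j,j')-F(i,j')-F(j,i')\quad\text{with}\quad\ell(d_A)=0.$$

For $J\subseteq[n]$, let $y(J)$ be the dimension of the span of the functionals $\ell\circ F^A$ over the discordant quartets in $J$. For $|J|\ge2$, let $L(J)$ be the number of ends of $d_A|_J$.

**Lemma 2.1.** *(a) If $|J|\ge4$ and $J$ contains no discordant quartet, then $d_A|_J$ is a forked path. Its splits are exactly the threshold splits of the restricted scores $g_S|_J$, $S\in\mathcal E_B$.*

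*(b) If $J$ contains a discordant quartet, then $y(J)\ge1$. For every $J$ with $|J|\ge2$, we have $y(J)\ge L(J)-4$.*

**Proof:** *Appendix A.* ∎

### 2.2 Generic exact solutions are forked paths

Let $q(J)$ be the dimension over $\mathbb Q$ of the span of the numbers $d_A(i,j)$, $i,j\in J$. Put $q_A=q([n])$, and define $q_B$ likewise. Distances are sums of edge weights, so

$$q(J)\le|J|+L(J)-3\quad(|J|\ge2),\qquad q_B\le m+L_B-3.\tag{5}$$

For $I\subseteq[n]$, let $\rho(I)$ be the rank of $F^B$ on perturbations supported in the rows $I$.

The weights must absorb every perturbation of the rows $I$, while also preserving the cancellations among the other rows. The next lemma compares these demands with the freedom available.

**Lemma 2.2.** *There is a sample $i_0$ such that, for every $I\subseteq[n]$,*

$$\rho(I)+|I|+y(I^c)\le q_A-q(I^c)+q_B+\kappa+\mathbf 1[i_0\in I].$$

**Proof:** *Appendix B.* ∎

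We need a set $I$ for which $\rho(I)$ is large and $q_A-q(I^c)$ is small. For $|I|\ge2$, let $\|\psi\|_I$ denote the Lipschitz constant of $\psi$ on $(I,d_A)$.

**Lemma 2.3.** *Suppose the numbers $\|\psi_{kl}\|_I$, $k\neq l$, are non-zero and take at most $s$ values, where $s\in\{1,2\}$. Then $\rho(I)\ge m+L_B-2s-1$.*

**Proof:** *Appendix C.* ∎

**Lemma 2.4.** *(a) If $I$ contains no end of $\mathcal T_A$, then $q_A\le q(I^c)+|I|$.*

*(b) Some $I$ satisfies both $q_A\le q(I^c)+|I|+2$ and the hypothesis of Lemma 2.3 with $s=2$.*

**Proof:** *Appendix D.* ∎

**Theorem 2.5.** *Let $X$ be tie-free, and consider any exact solution.*

*(i) $L_A+L_B\le22+2\kappa$. In particular, for generic $X$ the two trees have at most 22 ends in total.*

*(ii) If $X$ is generic and $n\ge56$, then no quartet of samples is discordant and $\mathcal T_A$ is a forked path. The same holds for the features if $m\ge56$.*

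**Proof:** (i) Take $I$ from Lemma 2.4(b), and put $y_A=y(I^c)$. Lemmas 2.2 and 2.3 give

$$m+L_B+y_A\le q_B+8+\kappa.\tag{6}$$

By (5) and Lemma 2.1(b), $q(I^c)\le|I^c|+y_A+1$. This also holds trivially if $|I^c|\le1$. Hence $q_A\le n+y_A+3$. The symmetric construction gives a number $y_B\ge0$ with $q_B\le m+y_B+3$. Substituting into (6) and its symmetric version,

$$L_B\le11+\kappa+y_B-y_A,\qquad L_A\le11+\kappa+y_A-y_B.\tag{7}$$

Adding these proves (i).

(ii) Now $\kappa=0$. From (5) and (6) we get $y_A\le5$, so $L_A\le16$ by (7).

Suppose there is a discordant quartet. Let $V$ be the set of samples other than the ends, the four points of the quartet and $i_0$. Then $|V|\ge n-L_A-5$, and every vertex in $V$ has degree at least 2. If no two were adjacent, counting edges would give

$$2(n-L_A-5)\le n+L_A-3,$$

that is, $n\le3L_A+7\le55$. So $V$ contains two adjacent vertices. Let $I$ now be this pair.

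Exactly one edge separates the two points of $I$, so $\|\psi_{kl}\|_I=1$ for all $k\ne l$. Lemma 2.3 and (5) give $\rho(I)\ge m+L_B-3\ge q_B$, and Lemma 2.4(a) gives $q_A-q(I^c)\le2$. As $i_0\notin I$, Lemma 2.2 yields $y(I^c)=0$. But $I^c$ contains the discordant quartet, contradicting Lemma 2.1(b).

Thus no quartet is discordant, and Lemma 2.1(a) finishes the proof. ∎

Part (i) also measures how special hierarchical data must be. A tie-free matrix with an exact solution having $L$ ends in total lies on an algebraic variety over $\mathbb Q$ of codimension at least $L/2-11$.

### 2.3 Computational complexity and closed forms

Call a pair of non-empty split families, one on the samples and one on the features, *closed* if each contains all the threshold splits of the other's members.

On a closed pair, $G^A$ and $G^B$ are non-negative matrices with no zero column. By Perron–Frobenius, $G^AG^B$ has a non-negative eigenvector $w_A$ with positive eigenvalue. If both families are split sets of trees, then (2) and (3) show that $w_A$ and $w_B=G^Bw_A$ form an exact solution. Theorem 2.5 supplies the converse, and with it an algorithm.

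---
**Algorithm 1:** Finding exact tree singular vectors

**Input:** $X$ of size $n\times m$, with $n\ge m$.

**For** $k=1,\dots,m$:

1. Order the rows by $a_i(k)$, and let $i^*$ be the first row.
2. Order the columns by $b_l(i^*)$.
3. Compute the scores of all splits in $\mathcal F_n$ and $\mathcal F_m$ by prefix sums.
4. Start from the split formed by the first two rows. Repeatedly add the threshold splits of the splits found so far, abandoning this $k$ if one lies outside $\mathcal F_n$ or $\mathcal F_m$.
5. If step 4 finishes, **return** the closed pair and its matrices $G^A,G^B$.

**Return** "no exact solution".

---

**Theorem 2.6.** *Let $X$ be generic, with $n\ge m\ge56$. An exact solution exists if and only if, in some ordering of the rows and columns, $(\mathcal F_n,\mathcal F_m)$ contains a closed pair. Algorithm 1 decides this in $\mathcal O(nm^2+nm\log n)$ arithmetic operations and comparisons. On the trees it returns, the Tree-WSV weight iteration converges geometrically to an exact solution, from any positive weights and for any basis of pairs.*

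**Proof:** *Appendix E.* ∎

Let $P$ and $Q$ be the matrices with rows $a_i$ and $b_k$. The first axis of correspondence analysis consists of the eigenvectors $u$ of $PQ$ and $v$ of $QP$ for their second largest eigenvalue.

**Proposition 2.7.** *If $X$ is tie-free and both trees of an exact solution are paths, then this eigenvalue is simple and equals $\lambda_A\lambda_B$. Moreover, $d_A(i,j)\propto|u_i-u_j|$ and $d_B(k,l)\propto|v_k-v_l|$.*

**Proof:** *Appendix E.* ∎

## 3 Results on toy datasets

Some genericity assumption is necessary. Take $n=m$ and $X=\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^\top$ with $\varepsilon>0$. Then

$$a_i-a_j=b_i-b_j=\frac{e_i-e_j}{1+n\varepsilon},$$

so $d_A=d_B=d$ is an exact solution for every tree metric $d$.

The forks, on the other hand, persist under perturbation.

**Proposition 3.1.** *Let $n,m\ge7$, and prescribe zero, one or two forks for each tree. There is a non-empty open set of positive matrices, each of which has an exact solution of the prescribed shapes.*

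**Proof:** *Appendix F.* ∎

For $n,m\ge56$, therefore, a pair of trees supports exact solutions on a set of positive measure if and only if both are forked paths.

## 4 Results on large datasets

**Corollary 4.1.** *Let $X$ be generic, with $n\ge56$. No non-negative weights on a rooted sample tree of depth less than $(n-1)/2$ give an exact solution, whatever the feature tree.*

**Proof:** A forked path contains a path of $n-1$ edges. Reducing a tree cannot increase the number of edges in its longest path. ∎

In particular, the existence statement in Lemma 2.2 of Düsterwald et al. (2024) does not hold for the system over all pairs. On shallow trees and generic data, any non-zero, non-negative weights that solve the equations on a basis violate another equation.

Even with a free choice of trees, exact solutions become rare as samples accumulate.

**Corollary 4.2.** *Fix $m\ge3$, and draw the rows of $X$ independently from a probability density on $\mathbb R^m_{>0}$. There is $p>0$, depending only on this density, such that for $n\ge56$*

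$$\mathbb P(\text{an exact solution exists})\le\binom m2(1-p)^{\lfloor n/4\rfloor}.$$

**Proof:** Almost surely $X$ is generic. In an exact solution, $\mathcal T_B$ has two ends $k\neq l$. By Theorem 2.5(ii), the scores $a_i(k)$ and $a_i(l)$ pair every quartet in the same way.

For fixed $k\ne l$, the vector $(a_i(k),a_i(l))$ has a density in the plane. By the Lebesgue density theorem, some square divides into a $4\times4$ grid whose cells all have positive probability. Four samples in the cells $(1,1),(2,3),(3,2),(4,4)$ are paired differently by the two scores. Let $p$ be the least probability of this event over all $k\ne l$. Apply this to $\lfloor n/4\rfloor$ disjoint quartets and take a union bound. ∎

## 5 Conclusions and perspectives

For large generic data, the only trees that reproduce each other under optimal transport are one-dimensional, apart from a possible fork at each end. When Tree-WSV returns a richly branched tree on such data, that tree is necessarily an approximation to a solution of (1).

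Our results concern exact, unregularised solutions. They give no lower bound on the approximation error, and do not question the usefulness of approximate trees for clustering. Sparse integer count matrices are not generic, and classifying solutions for a prescribed pattern of zeros remains open. Below 56 points we bound the number of ends but do not prove the sharp classification. We expect this threshold to be an artefact of the proof.

## A Proof of Lemma 2.1

**(a)** Number $J$ as $1,\dots,p$ in the order of one score $g_{S_0}$, $S_0\in\mathcal E_B$. Every prefix is then a threshold split.

Let $U$ be a threshold split of any $g_S|_J$ with at least two points on each side. Consider the quartet formed by the first and last points of $U$ and the first and last points of $J\setminus U$. The score $g_S$ pairs it according to $U$, so $g_{S_0}$ does too. Hence $U$ lies entirely before or entirely after its complement, and is a prefix split.

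If a singleton $\{j\}$ is a threshold split of $g_S|_J$, then $j$ belongs to a two-point side of another threshold split of that score. That side must be $\{1,2\}$ or $\{p-1,p\}$. So all the threshold splits lie in $\mathcal F_p$.

By (1)–(3), $d_A|_J$ is a combination of exactly these splits with positive coefficients. Uniqueness of the reduced tree proves (a).

**(b)** For a discordant quartet,

$$\ell(F^A(\dot X))=\langle\phi_{ii'}-\phi_{ij'},\dot a_i\rangle+\langle\phi_{jj'}-\phi_{ji'},\dot a_j\rangle+\langle\phi_{ji'}-\phi_{ii'},\dot a_{i'}\rangle+\langle\phi_{ij'}-\phi_{jj'},\dot a_{j'}\rangle.$$

The four vectors $\dot a$ range independently over all zero-sum vectors. If this functional vanished, the four potentials would therefore agree up to additive constants.

Now a function $\sum_S\pm w_S1_S$ attains the value $\mathcal W_{d_B}(a_h,a_{h'})$ on $a_h-a_{h'}$ only if every sign is that of $a_h(S)-a_{h'}(S)$. So the four pairs would have the same sign for each $S$. Every score would then place $i,j$ both above or both below $i',j'$, contradicting discordance. Thus $\ell\circ F^A\ne0$.

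Any five ends of $J$ span a tree with five ends. A forked path has at most four, so by (a) they contain a discordant quartet. Choose a row of this quartet on which $\ell\circ F^A$ depends, discard that end, and repeat while at least five ends remain. Each functional obtained depends on a row that no later one involves. They are therefore independent, and $y(J)\ge L(J)-4$. ∎

## B Proof of Lemma 2.2

**Linearisation.** We differentiate algebraically, so that no smooth choice of solution is needed. A *derivation* is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ satisfying the product rule. Any assignment of real values to algebraically independent numbers extends to a derivation (Lang, 2002, Chapter VIII, §5). Hence

$$\mathcal X=\{\partial X:\partial\text{ a derivation}\}$$

is a subspace of $\mathbb R^{n\times m}$ of codimension at most $\kappa$. For $\dot X=\partial X$, the vectors $\partial a_i$ and $\partial b_k$ are given by (4).

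Let $\mathcal S_A$ be the space of real vectors, indexed by pairs of samples, that satisfy every homogeneous rational linear relation satisfied by $d_A$. It contains $d_A$ and every $\partial d_A$. It has dimension $q_A$, and its restriction to the pairs in $J$ has dimension $q(J)$. It lies in the span of the $\delta_U$, $U\in\mathcal E_A$, since that span is a rational subspace containing $d_A$. Define $\mathcal S_B$ likewise.

For $\beta=\sum_S\beta_S\delta_S\in\mathcal S_B$, put

$$(C^A\beta)(i,j)=\sum_S\beta_S|a_i(S)-a_j(S)|,$$

and define $C^B$ on $\mathcal S_A$ symmetrically. Equation (1) reads $d_A=C^Ad_B$ and $\lambda d_B=C^Bd_A$. Since $\partial|x|=\operatorname{sgn}(x)\,\partial x$, applying $\partial$ gives

$$F^A(\partial X)=\partial d_A-C^A\partial d_B,\qquad F^B(\partial X)=\lambda\,\partial d_B-C^B\partial d_A+(\partial\lambda)d_B.\tag{8}$$

Let $\mathcal X_I$ consist of the members of $\mathcal X$ supported in the rows $I$. Let $\kappa_1$ be the codimension in $\mathbb R^{I^c\times m}$ of the projection of $\mathcal X$ to the rows $I^c$, and let $\kappa_2$ be the codimension of $\mathcal X_I$ in $\mathbb R^{I\times m}$. Then $\kappa_1+\kappa_2\le\kappa$. We bound in two ways the dimension of

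$$\mathcal Z=\{(\alpha,\beta)\in\mathcal S_A\times\mathcal S_B:\ \alpha-C^A\beta\text{ vanishes on the pairs in }I^c\}.$$

**Upper bound.** Choose $y=y(I^c)$ discordant quartets in $I^c$ whose functionals $\ell_t\circ F^A$ are independent. Each $\ell_t$ vanishes on $\mathcal S_A$. Define $\Lambda:\mathcal S_B\to\mathbb R^y$ by $\Lambda\beta=(\ell_t(C^A\beta))_t$. By (8),

$$\Lambda(\partial d_B)=-\big(\ell_t(F^A(\partial X))\big)_t.$$

The right side involves only the rows $I^c$ of $\partial X$, so $\operatorname{rank}\Lambda\ge y-\kappa_1$.

Every $(\alpha,\beta)\in\mathcal Z$ satisfies $\Lambda\beta=0$, and $\beta$ determines the restriction of $\alpha$ to $I^c$. Therefore

$$\dim\mathcal Z\le q_B-y(I^c)+\kappa_1+q_A-q(I^c).\tag{9}$$

**Choice of $i_0$.** Consider the perturbations $\dot X=\zeta c^\top$, where $\zeta\in\mathbb R^n$ and $c$ is the vector of column sums. By (4), $\dot b_k=\zeta-(\sum_i\zeta_i)b_k$. Hence $F^B(\zeta c^\top)$ is a multiple of $d_B$.

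Let $\sigma$ be the sum of all entries of $X$, and put $\mu_{ij}=\langle\phi_{ij},c-\sigma a_i\rangle$. Again by (4),

$$F^A(\zeta c^\top)(i,j)=\frac{\mu_{ij}}{r_i}\zeta_i+\frac{\mu_{ji}}{r_j}\zeta_j,\qquad \mu_{ij}+\mu_{ji}=-\sigma d_A(i,j)\ne0.$$

So the kernel of $\zeta\mapsto F^A(\zeta c^\top)$ satisfies a non-trivial relation on every pair of coordinates, and has dimension at most 1. If it is non-zero, choose $i_0$ in the support of its generator. Otherwise choose $i_0$ arbitrarily. On vectors $\zeta$ supported in $I$, this map then has rank at least $|I|-\mathbf 1[i_0\in I]$.

**Lower bound.** On $\mathbb R^{I\times m}$, define

$$F(\dot X)=\big(F^A(\dot X),\ F^B(\dot X)\bmod\mathbb Rd_B\big).$$

Its second component has rank at least $\rho(I)-1$, and vanishes on the perturbations $\zeta c^\top$. Hence

$$\dim F(\mathcal X_I)\ge\rho(I)-1+|I|-\mathbf 1[i_0\in I]-\kappa_2.$$

If $\partial X\in\mathcal X_I$, then (8) shows that $(\partial d_A,\partial d_B)\in\mathcal Z$, and that $F(\partial X)$ is its image under the linear map

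$$(\alpha,\beta)\mapsto\big(\alpha-C^A\beta,\ \lambda\beta-C^B\alpha\bmod\mathbb Rd_B\big).$$

This map sends the non-zero element $(d_A,d_B)\in\mathcal Z$ to zero. Therefore

$$\dim\mathcal Z\ge\dim F(\mathcal X_I)+1\ge\rho(I)+|I|-\mathbf 1[i_0\in I]-\kappa_2.$$

Comparing with (9) proves the lemma. ∎

## C Proof of Lemma 2.3

Define $\xi_{kl}\in\mathbb R^I$ by $\xi_{kl}(h)=\psi_{kl}(h)-\langle\psi_{kl},b_k\rangle$. By hypothesis it is non-constant. Since $\psi_{lk}=-\psi_{kl}$,

$$\xi_{kl}+\xi_{lk}=-\lambda d_B(k,l)\mathbf 1.\tag{10}$$

For $\dot X$ supported in the rows $I$, equation (4) gives

$$F^B(\dot X)(k,l)=\frac{\langle\xi_{kl},\dot X_{I,k}\rangle}{c_k}+\frac{\langle\xi_{lk},\dot X_{I,l}\rangle}{c_l}.$$

For $K\subseteq[m]$, let $R(K)$ be the rank of these functionals over the pairs in $K$. Pairs avoiding $k$ do not involve column $k$ of $\dot X$, so for $k\in K$

$$R(K)\ge R(K\setminus\{k\})+\dim\operatorname{span}\{\xi_{kl}:l\in K\setminus\{k\}\}.\tag{11}$$

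The last term is at least 1 whenever $|K|\ge2$.

**Claim:** *If $K$ consists of at least $2s+1$ ends of $\mathcal T_B$, the last term in (11) is at least 2 for some $k\in K$.*

Suppose not. For each fixed $k$, the vectors $\xi_{kl}$, $l\in K\setminus\{k\}$, are then parallel. By (10), all these vectors, as $k$ also varies, are parallel modulo constants to a single $\chi\in\mathbb R^I$. Normalise $\|\chi\|_I=1$. As $\chi$ and $\mathbf 1$ are independent, we can write

$$\xi_{kl}=\theta_{kl}(\chi-x_k\mathbf 1),$$

with $\theta_{kl}\neq0$ and $x_k$ independent of $l$. Equation (10) gives $\theta_{lk}=-\theta_{kl}$ and

$$\lambda d_B(k,l)=\gamma_{kl}|x_k-x_l|,\qquad\text{where }\gamma_{kl}=|\theta_{kl}|=\|\psi_{kl}\|_I.$$

The $x_k$ are thus distinct. Number $K$ so that they increase. Ends satisfy strict triangle inequalities, so

$$\gamma_{kl}<\max(\gamma_{kj},\gamma_{jl})\qquad\text{whenever }k<j<l.$$

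With three points, this produces two distinct values of $\gamma$. With five points it produces three, because

$$\gamma_{15}<\max(\gamma_{13},\gamma_{35})<\max(\gamma_{12},\gamma_{23},\gamma_{34},\gamma_{45}).$$

This contradicts the hypothesis for $s=1$ and $s=2$ respectively, proving the claim.

Now delete features one at a time until one remains, starting with those that are not ends. By (11), each of the $m-1$ deletions contributes at least 1. By the claim, the ends can be ordered so that at least $L_B-2s$ deletions contribute at least 2. Hence $\rho(I)=R([m])\ge m-1+L_B-2s$. ∎

## D Proof of Lemma 2.4

Write $d$ for the path metric on all vertices of $\mathcal T_A$, and extend $q$ to arbitrary sets of vertices.

**Adding a vertex.** Let $J$ be non-empty and let $v$ be a vertex. Let $v'$ be the point nearest to $v$ in the subtree spanned by $J$. It lies on the path between some $i,j\in J$, possibly equal. For all $h\in J$,

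$$d(v,h)=d(v,v')+\max\{d(i,h)-d(i,v'),\ d(j,h)-d(j,v')\},$$

and $d(j,v')=d(i,j)-d(i,v')$. So adding $v$ to $J$ raises $q$ by at most 2, and by at most 1 if $v=v'$.

**(a)** Here $I^c$ contains all the ends, so it spans the whole tree. Each point of $I$ raises $q$ by at most 1.

**(b)** The *pieces* at a vertex $v$ are the sets of samples in the components of $\mathcal T_A-v$, together with $\{v\}$ if $v$ is a sample. Consider the pairs $(I,v)$ such that $I$ is a union of pieces at $v$ and $d(v,\cdot)$ is not constant on $I$. One such pair is $I=[n]$ with $v$ any sample. Choose a pair minimising first $|I|$, and then $\sum_{h\in I}d(v,h)$. Note that $|I|\ge2$.

The set $I$ has at least two pieces. Otherwise it is the set of samples in one component, and moving $v$ to its neighbour in that component gives an admissible pair with a smaller sum. By minimality of $|I|$, the function $d(v,\cdot)$ is therefore constant on each piece of $I$.

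*The bound on $q_A$.* Consider a component of $\mathcal T_A-v$ whose $p$ samples form a piece of $I$. They are equidistant from $v$, so all are ends. The component therefore has at most $p-1$ unlabelled vertices, and $d(v,\cdot)$ takes at most $p$ values on it.

All distances within $I\cup\{v\}$ are integer combinations of these values, taken over the pieces of $I$. Hence $q(I\cup\{v\})\le|I|$. Also $q(I^c\cup\{v\})\le q(I^c)+2$. Every path from $I$ to $I^c$ contains $v$, so $q_A\le q(I^c)+|I|+2$.

*The Lipschitz constants.* Fix $k\ne l$, and put $\nu=b_k-b_l$. Extend $\psi=\psi_{kl}$ to all vertices by reading each $1_U$ as the indicator of one side of an edge. Crossing an edge towards its side $U$ changes $\psi$ by $w_U\operatorname{sgn}\nu(U)$. In particular, $\|\psi\|_I\le1$.

At an unlabelled vertex, the $\nu$-masses of the pieces sum to zero, and none vanishes because $X$ is tie-free. So $\psi$ increases along some edge leaving that vertex and decreases along another. A path on which $\psi$ is monotone can thus be continued through any unlabelled vertex.

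Suppose $\|\psi\|_I<1$. From $h\in I\setminus\{v\}$, follow such a path until it first reaches another sample or $v$. It cannot stop at a point of $I$, since that would force $\|\psi\|_I=1$. All samples in the component of $h$ belong to $I$, so it stops at $v$. Hence

$$\psi(h)-\psi(v)=\pm d(v,h).$$

The sign is the same for all $h$, since opposite signs at $h,h'$ would give $|\psi(h)-\psi(h')|\ge d(h,h')$. It follows that $\|\psi\|_I=\|d(v,\cdot)\|_I$.

Every $\|\psi_{kl}\|_I$ therefore equals either 1 or the fixed positive number $\|d(v,\cdot)\|_I$. ∎

## E Proofs of Theorem 2.6 and Proposition 2.7

**Theorem 2.6.** A closed pair in $(\mathcal F_n,\mathcal F_m)$ gives an exact solution, as shown in Section 2.3. Conversely, by Theorem 2.5(ii) and Lemma 2.1(a), the splits of an exact solution form such a pair.

Suppose an injective score has all its threshold splits in $\mathcal F_n$. Its upper level sets of sizes $2,\dots,n-2$ are prefixes or suffixes. Being nested, they are all of one kind. So the score orders the points as $1,\dots,n$, up to reversal and exchanging the first two or the last two points. These eight reorderings preserve $\mathcal F_n$, and a score can be tested against them in $\mathcal O(n)$ operations.

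A closed pair contains a singleton feature split $\{k\}$, because every score is injective. For this $k$, step 1 recovers the row order up to the eight reorderings. The split $\{i^*\}$ also belongs to the pair, so step 2 likewise recovers the column order. Step 4 starts inside the closed pair and never leaves it, so the algorithm succeeds. Each $k$ costs $\mathcal O(nm+n\log n)$ operations.

Call a prefix split *inner* if both sides have at least two points. Every returned split has all the inner splits of the other tree among its threshold splits. So the starting split is reached in two steps from every returned sample split, including itself. By construction, every returned split is reached from the starting one. Hence $G^AG^B$ is irreducible with a positive diagonal entry, and is primitive.

By (3), the Wasserstein distances computed from any $w_B\ge0$ are exactly the tree metric with weights $G^Aw_B$. Non-negative least squares on any basis of pairs returns these weights, and the other update similarly returns $G^Bw_A$. Up to normalisation, two updates apply $G^AG^B$. Geometric convergence follows from Perron–Frobenius. ∎

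**Proposition 2.7.** Order the points along the paths, and name every split by its prefix. For $i<j<j'$, the equality $d_A(i,j')=d_A(i,j)+d_A(j,j')$ and (2) force $g_S(j)$ to lie between $g_S(i)$ and $g_S(j')$. So every score is strictly monotone, and the same holds for the features.

Scale $X$ to have total mass 1. For prefixes $U\subset[n]$ and $S\subset[m]$,

$$\operatorname{Cov}_{i\sim r}\big(1_U(i),a_i(S)\big)=X(U\times S)-r(U)c(S)=\operatorname{Cov}_{k\sim c}\big(1_S(k),b_k(U)\big).$$

Each covariance is positive exactly when its score is decreasing. Thus all the scores have the same direction. After reversing the rows if necessary, all are decreasing.

It follows that $P1_S=\sum_UG^A_{U,S}1_U$ modulo constants, and symmetrically for $Q$. So the strictly positive matrix $G^AG^B$ represents $PQ$ on $\mathbb R^n/\mathbb R\mathbf 1$. Its Perron eigenvalue is therefore the second largest eigenvalue of $PQ$, and is simple.

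By (1)–(3), $w_A$ is a positive eigenvector of $G^AG^B$ with eigenvalue $\lambda_A\lambda_B$, so it is the Perron vector. Hence $u=\sum_Uw_U1_U$ up to scale and an additive constant, and $d_A(i,j)\propto|u_i-u_j|$. The argument for $d_B$ is symmetric. ∎

## F Proof of Proposition 3.1

Choose a zero-sum vector $u\in(-1,1)^n$ with

$$u_1\ge u_2>u_3>\dots>u_{n-1}\ge u_n,\qquad u_2>0>u_{n-1},$$

taking equality exactly at the ends where a fork is prescribed. Let $\mathcal E_A$ consist of the prefixes, together with $\{2\}$ if $u_1=u_2$ and $\{n-1\}$ if $u_{n-1}=u_n$. Choose $v\in(-1,1)^m$ and $\mathcal E_B$ in the same way.

The positive matrix $X^0=\mathbf 1\mathbf 1^\top+uv^\top$ has scores

$$a_i(S)=\frac{|S|+u_iv(S)}m.$$

Here $v(S)>0$ for every prefix, and $v(S)\ne0$ for every $S\in\mathcal F_m$. The symmetric statements hold for the columns. Strict inequalities between scores persist near $X^0$, so $(\mathcal E_A,\mathcal E_B)$ is closed throughout a neighbourhood of $X^0$.

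Every matrix in this neighbourhood has an exact solution supported on the pair, by Section 2.3. Its weights are positive on all inner prefixes, and on the extreme prefix at each end without a prescribed fork, since these are threshold splits of every score.

It remains to make both edges of each prescribed fork positive. In $\mathbb R^n$, put

$$p_n=e_1-e_2+e_{n-1}-e_n,\qquad z_n=e_3-2e_4+e_5.$$

These are zero-sum vectors with disjoint supports. For small $\varepsilon>0$, let

$$X^\varepsilon=X^0+\varepsilon\,(p_nz_m^\top+z_np_m^\top),$$

which has the same row and column sums as $X^0$. If $u_1=u_2$, then

$$a_1(S)-a_2(S)=\frac{2\varepsilon z_m(S)}m.$$

This is positive for $S=\{1,2,3\}$ and negative for $S=\{1,2,3,4\}$. So both $\{1\}$ and $\{2\}$ are threshold splits of inner prefixes, and both receive positive weight. The same calculation applies at each other prescribed fork. All the inequalities used are strict, so they hold on a neighbourhood of $X^\varepsilon$. ∎
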